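\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{Efficient Estimation of Fixed Effects in Permanental Process Models with Nodal Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the permanental process with intensity $\frac c2(X\beta+g)^2$, where $g$ is a Mat\'ern field, as the exposure $c$ grows on a fixed domain. The latent function is allowed to change sign. For smoothness $\nu\ge1$, the coefficients that can be estimated consistently, up to one global sign, are exactly those of the covariates outside the Reproducing Kernel Hilbert Space (RKHS) of $g$. Their diffuse-prior posterior approaches an equal mixture of two Gaussians in total variation, and maximum likelihood is efficient when they are not all zero. The information is explicit and nonrandom: it is that of a Gaussian model in which the latent function is observed with its sign. For $0<\nu<1$ the same limit theorem holds at almost every $\beta$ at which the noise-free intensity identifies these coefficients. No relation between the smoothness of the field, that of the covariates and the dimension is required.
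\end{abstract}

\noindent\textbf{Keywords:} Point processes; Reproducing Kernel Hilbert Spaces; Bernstein--von Mises theorem; infill asymptotics.

\section{Introduction}

A map of trees, fires or disease cases is often collected in order to learn how the rate of events depends on known covariates. The covariates rarely explain all of the spatial variation, so the events are modeled as a Cox process, that is, a Poisson process with a random intensity. In the permanental process \cite{MM} this intensity is a squared Gaussian field. The choice is popular because the integral in the Poisson likelihood can be absorbed into an equivalent kernel \cite{FTS,WB}. LeDuc \cite{LeDuc} recently extended this construction to the model
\begin{equation}\label{eq:model}
\lambda(s)=\frac c2f(s)^2,\qquad f(s)=X(s)\beta+g(s),\qquad g\sim\mathcal{GP}(0,k),
\end{equation}
with a diffuse prior on $\beta$. That work shows how to extract coefficients from the penalized likelihood fit, whether or not the covariates belong to the RKHS $\HK$ of $k$.

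Before the coefficients are interpreted, one needs to know whether a point pattern determines them, and how accurately. The main obstacle is that the data depend on $f$ only through $f^2$. The likelihood of $n$ events is a sum over the $2^n$ possible signs of $f$ at the events, and the zero crossings of $f$, called nodal lines, produce many separate modes \cite{JH}. They cannot be assumed away, since the model itself produces them with positive probability.

In this paper we answer both questions for Mat\'ern kernels, on a fixed domain, as $c\to\infty$. Write $X\beta=X_1\theta+Z\eta$, where $Z$ spans the combinations of covariates that lie in $\HK$, such as the intercept. Let $K$ be the integral operator of $k$, and put
\begin{equation}\label{eq:info}
\I=X_1^*\Big(K+\frac1{2c}I\Big)^{-1}X_1 .
\end{equation}
This would be the Fisher information for $\theta$ if $f$ itself were observed in Gaussian white noise of variance $1/(2c)$. Theorem \ref{thm:main} shows that the diffuse-prior posterior of $\theta$ is asymptotically
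\[
\tfrac12\cN(\theta^*,\I^{-1})+\tfrac12\cN(-\theta^*,\I^{-1}),\qquad\text{where}\quad \I^{1/2}(\theta^*-\theta)\Rightarrow\cN(0,I),
\]
and that for $\theta\ne0$ the maximum likelihood estimator is asymptotically $\pm\theta^*$ and is efficient. Thus the nodal lines cost no information. For smoothness $\nu\ge1$ this holds for arbitrary H\"older covariates and every $\beta$. For $\nu<1$ even the noise-free intensity can fail to identify $\pm\theta$, and the theorem holds at almost every $\beta$ where it does not fail.

For Gaussian observations, the role of $\HK$ in the consistency of regression coefficients is known; see Bolin and Wallin \cite{BW} and Bolin \cite{Bolin}, and Datta and Stein \cite{DS} for random covariates. Recent efficiency results on fixed domains \cite{Cas,SW} concern covariance parameters and Gaussian observations. The classical limit theory for covariate effects in Cox processes uses estimating equations on an expanding domain \cite{WG}. For the square link, the closest work we know is that of Choi and Jeong \cite{CJ}, who justify a Laplace approximation when the latent function lies in a fixed finite-dimensional space and its limit is bounded away from zero. To our knowledge there is no earlier limit theorem for the coefficients in \eqref{eq:model}.

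The proof borrows several ideas. We pass from a complete-data likelihood to the observed one in the manner of Le Cam and Yang \cite{LY}, after shifting the Gaussian field in a least favorable direction, as in semiparametric Bernstein--von Mises theory \cite{Castillo}. Conditional variances of scores are bounded with the Brascamp--Lieb inequality, which is also used in this way for volatility models in \cite{SV}. That inequality needs a log-concave posterior, which the square link does not provide. We recover log-concavity by fixing the signs of $f$ on a window that avoids the nodal lines. A defect measure \cite{Gerard} then shows that such windows carry nearly all of the information, and a separate argument shows that the required signs are determined by $f^2$.

\section{Likelihood Formulation and the High-Exposure Limit}

We first fix the setting and prove two bounds on the likelihood that hold at every exposure. We then study the score as $c\to\infty$.

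\subsection{Assumptions}

The domain $\Omega\subset\R^d$ is compact and convex with nonempty interior, and $\ip\cdot\cdot$ and $\|\cdot\|_2$ refer to Lebesgue measure on it. The kernel $k$ is a known Mat\'ern kernel of smoothness $\nu>0$. Its spectral density is proportional to $(\omega_0^2+|\omega|^2)^{-m}$, where $m=\nu+d/2$, and the penalty weight of \cite{LeDuc} is absorbed into its variance. The space $\HK$ consists of the restrictions to $\Omega$ of functions in the Sobolev space $H^m(\R^d)$. It is dense and compactly embedded in $C(\Omega)$, and multiplication by a smooth function is bounded on it.

The covariates $x_1,\dots,x_p$ are H\"older continuous and linearly independent. Fix $\alpha\in(0,1)$ such that they and the paths of $g$ belong to $C^\alpha(\Omega)$. By Fernique's theorem, $\|g\|_{C^\alpha}$ has Gaussian tails. We choose coordinates $\beta=(\theta,\eta)\in\R^q\times\R^{p-q}$ so that $X\beta=X_1\theta+Z\eta$ lies in $\HK$ exactly when $\theta=0$, and we assume $q\ge1$. Other parameter values are written $b=(b_\theta,b_\eta)$.

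Under $P_\beta$, the field $f$ is given by \eqref{eq:model}, and $N=\sum_i\delta_{s_i}$ is conditionally Poisson with intensity $\lambda$. We put $\tilde N=N-\lambda\dd s$. A \emph{data event} is an event determined by $N$. Throughout, $c\ge1$, limits are taken as $c\to\infty$, and $C,\kappa$ denote positive constants that do not depend on $c$.

We use the following standard facts; see \cite{Bog,Borell,BL} for the first three.
\begin{enumerate}
\item[(F1)] (Cameron--Martin) For $u\in\HK$, the law of $g+u$ has density $\ell(u)=\exp(\ip ug_K-\frac12\|u\|_K^2)$ relative to that of $g$. Here $\ip ug_K\sim\cN(0,\|u\|_K^2)$ extends the identity $\ip{Kw}g_K=\ip wg$. If a continuous function $h$ agrees with no element of $\HK$ on a closed set, then the restrictions of $g+h$ and $g$ to that set have singular laws.
\item[(F2)] (Pr\'ekopa, Borell) If $\Psi\ge0$ is log-concave on $C(\Omega)$ and $G$ is Gaussian, then $h\mapsto\E\Psi(h+G)$ is log-concave.
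\item[(F3)] (Brascamp--Lieb) A law on $\R^n$ with a log-concave density relative to $\cN(\mu,R)$ satisfies $\Var\phi\le\E[\nabla\phi^\top R\nabla\phi]$ for Lipschitz $\phi$.
\item[(F4)] Every real measurable function of $f^2$ is a limit in probability of functions of $N$. Indeed, $2N/c\to f^2\dd s$ weakly in probability, and measurable functions of this measure can be approximated in probability by continuous ones. In particular, two singular laws of $f^2$ are distinguished by a consistent test based on $N$.
\end{enumerate}

Let $\Sigma(b)$ be the closed set of points of $\Omega$ that have no neighborhood on which $Xb$ agrees with an element of $\HK$. By a partition of unity, it is empty exactly when $b_\theta=0$. Let $\Sigma$ be the union of these sets over a basis of $\R^p$. Then $\Sigma(\beta)=\Sigma$ for almost every $\beta$, because each ball of a countable base that meets $\Sigma$ excludes only a proper subspace of values of $\beta$.

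We call $\beta$ \emph{separated} if the law of $f^2$ under $P_\beta$ is singular to its law under every $P_b$ with $b_\theta\ne\pm\theta$. Since $N$ is generated from $f^2$, separation is necessary for consistent estimation of $\pm\theta$. The main theorem assumes one of the following:
\begin{enumerate}
\item[(A)] $\nu\ge1$;
\item[(B)] $\nu<1$, $\beta$ is separated, and $\Sigma(\beta)=\Sigma$.
\end{enumerate}
Condition (B) implies $\theta\ne0$. We will see that for $q=1$ and $\nu<1$ it requires nothing more.

\subsection{The Likelihood for finite $c$}

A \emph{window} is a finite union $D$ of sets $B\cap\Omega$, where each $B$ is a closed ball of positive radius centered in $\Omega$. A \emph{sign pattern} is a continuous map $\sigma:D\to\{\pm1\}$; each window has finitely many. Write $N_D$ for the restriction of $N$ to $D$, and $\|\cdot\|_D$ for the norm of $L^2(D)$. For $h\in\R^p$ let
\begin{equation}\label{eq:normD}
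|h|_D^2=\min_{u\in\HK}\left(\|u\|_K^2+2c\|Xh-u\|_D^2\right).
\end{equation}
This is a quadratic form in $h$ that increases with $c$, and $|(e,0)|_\Omega^2=e^\top\I e$.

Let $r_D$ be the reproducing kernel of $\HK$ under the squared norm $\|u\|_K^2+c\|u\|_D^2$. Thus $r_\Omega$ is the equivalent kernel of \cite{FTS}. Completing the square gives
\begin{equation}\label{eq:tilt}
e^{-\frac c2\|f\|_D^2}P_b(\mathrm df)\propto e^{-\frac12b^\top S_Db}\,\Gamma_b(\mathrm df),
\end{equation}
with a proportionality constant free of $b$. Here $\Gamma_b$ is Gaussian with covariance $r_D$ and mean linear in $b$. The form $b^\top S_Db$ is \eqref{eq:normD} with $c$ in place of $2c$, so $b^\top S_Db\ge\frac12|b|_D^2$.

The likelihood of the point pattern is
\[
p_b(N)=\int e^{-\frac c2\|f\|_2^2}\prod_i\frac c2f(s_i)^2\,P_b(\mathrm df).
\]
By \eqref{eq:tilt}, it is a positive even polynomial in $b$ times a nondegenerate Gaussian function. It therefore has a maximizer $\hat\beta=(\hat\theta,\hat\eta)$. The posterior $\Pi(\mathrm db\mid N)\propto p_b(N)\dd b$ is proper, and it is the limit of the posteriors under the priors $\cN(0,\tau^2I)$ as $\tau\to\infty$.

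To compare nearby parameters, we split a change of $\theta$ into a part absorbed by the field and a remainder. For $t\in\R^q$ put
\[
w_t=\Big(K+\frac1{2c}I\Big)^{-1}X_1\I^{-1/2}t,\qquad u_t=Kw_t,\qquad v_t=\frac{w_t}{2c}.
\]
With $\ip w{w'}_*=\ip w{Kw'}+\ip w{w'}/(2c)$, we have
\begin{equation}\label{eq:split}
X_1\I^{-1/2}t=u_t+v_t,\qquad \|u_t\|_K^2+2c\|v_t\|_2^2=\|w_t\|_*^2=|t|^2 .
\end{equation}
For $z=(t,y)\in\R^p$ let $b(z)=\beta+(\I^{-1/2}t,y)$ and $F(z)=p_{b(z)}(N)/p_\beta(N)$. The Euclidean norm of $z$ corresponds to the norm $\|h\|_c^2=h_\theta^\top\I h_\theta+|h_\eta|^2$ on parameters. By (F1),
\begin{equation}\label{eq:Lambda}
F(z)=\E_\beta[\Lambda(z)\mid N],\qquad
\Lambda(z)=\ell(u_t+Zy)\,e^{-c\ip f{v_t}-\frac c2\|v_t\|_2^2}\prod_i\Big(1+\frac{v_t(s_i)}{f(s_i)}\Big)^2 .
\end{equation}

The square link makes it possible to control this expression at complex parameters. That turns bounds on integrals of the likelihood into bounds on its maximum.

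\begin{lemma}\label{lem:sup}
For every $\beta$, unit cube $Q\subset\R^p$ and data event $A$,
\[
\E_\beta\|F\|_{C^1(Q)}\le C,\qquad \E_\beta\Big[1_A\sup_QF\Big]\le C\Big(\int_QP_{b(z)}(A)\dd z\Big)^{1/(p+1)},
\]
where $C$ does not depend on $\beta$, $Q$ or $A$.
\end{lemma}
\begin{proof}
For fixed $N$, both sides of the first identity in \eqref{eq:Lambda} extend to entire functions of $z$. For real $z=(t,y)$,
\[
|\Lambda(\mathrm iz)|=\exp\Big(\frac12\|u_t+Zy\|_K^2+\frac c2\|v_t\|_2^2\Big)\prod_i\Big(1+\frac{v_t(s_i)^2}{f(s_i)^2}\Big).
\]
Given $f$, the product has mean $\exp(\frac c2\|v_t\|_2^2)$. By \eqref{eq:split}, the integral of $|p_{b(\mathrm iz)}|$ over all point patterns is at most $e^{C|z|^2}$. This holds for every base point $\beta$, so $\E_\beta|F(z'+\mathrm iz)|\le e^{C|z|^2}$ for all real $z,z'$. The Cauchy estimates bound $\|F\|_{C^1(Q)}$ by a multiple of the integral of $|F|$ over a complex neighborhood of $Q$, which proves the first claim.

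Any nonzero $G\in C^1(Q)$ satisfies $|G|\ge\frac12\sup_Q|G|$ on a set of volume at least $\kappa(\sup_Q|G|/\|G\|_{C^1(Q)})^p$. Hence
\begin{equation}\label{eq:interp}
\sup_Q|G|^{p+1}\le C\|G\|_{C^1(Q)}^p\int_Q|G| .
\end{equation}
The second claim follows from H\"older's inequality and $\E_\beta[1_AF(z)]=P_{b(z)}(A)$.
\end{proof}

Once the signs of $f$ on a window are fixed, the likelihood of the events in that window is strongly log-concave in $b$. This gives a single test with Gaussian error bounds against all alternatives.

\begin{lemma}\label{lem:test}
Let $\sigma$ be a sign pattern on a window $D$, and let $\cE=\{\sigma f>0\text{ on }D\}$. For every $\beta$ and $M>0$ there is a data event $A$ such that
\[
P_\beta(\cE\setminus A)\le p/M,\qquad P_b(\cE\cap A)\le\exp\left(2M-\tfrac18|b-\beta|_D^2\right)\quad\text{for all }b .
\]
\end{lemma}
\begin{proof}
Let $\cE'\supset\cE$ be the event that $\sigma f>0$ at every point of $N_D$. The law of $N_D$, restricted to $\cE'$, has the positive density
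\[
\tilde p_b(N_D)=\int e^{-\frac c2\|f\|_D^2}\prod_{s_i\in D}\frac c2\big(\sigma(s_i)f(s_i)\big)_+^2\,P_b(\mathrm df).
\]
The product is log-concave and continuously differentiable in $f$. By \eqref{eq:tilt} and (F2), $\log\tilde p_b+\frac14|b|_D^2$ is concave in $b$. If $U$ is the gradient of $\log\tilde p_b$ at $\beta$, then
\begin{equation}\label{eq:concave}
\log(\tilde p_{\beta+h}/\tilde p_\beta)\le h^\top U-\tfrac14|h|_D^2 .
\end{equation}

Let $u$ attain the minimum in \eqref{eq:normD}, and put $v=Xh-u$. In $\tilde p_{\beta+\epsilon h}$, remove the shift $\epsilon u$ by (F1) and differentiate at $\epsilon=0$. This gives
\[
h^\top U=\E_\beta\Big[\ip ug_K+\int_D\frac{2v}f\dd\tilde N\;\Big|\;N_D,\cE'\Big].
\]
The variable inside the expectation has second moment $\|u\|_K^2+2c\|v\|_D^2$. Therefore $\E_\beta[1_{\cE'}(h^\top U)^2]\le|h|_D^2$, and $h^\top U=0$ whenever $|h|_D=0$.

Take $A=\{(h^\top U)^2\le M|h|_D^2\text{ for all }h\}$. Summing over an orthonormal basis for $|\cdot|_D$ and using Markov's inequality gives the first bound. On $A$, the right side of \eqref{eq:concave} is at most $2M-\frac18|h|_D^2$. Integrating $\tilde p_{\beta+h}$ over $A$ gives the second.
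\end{proof}

\subsection{Limiting Behavior of the Score}

For a smooth function $\phi$, define a random vector $\Delta^\phi\in\R^q$ by
\begin{equation}\label{eq:score}
t^\top\Delta^\phi=\ip{\phi w_t}{f-X\beta}+\int\frac{2\phi v_t}f\dd\tilde N .
\end{equation}
Then $\Delta=\Delta^1$ is the score of $\Lambda$ in the direction $t$, and it has identity covariance by \eqref{eq:split}. Despite the singularity of $1/f$ on the nodal lines, the usual quadratic expansion holds.

\begin{lemma}\label{lem:lan}
Fix $\beta$ and $z=(t,y)$.
\begin{enumerate}
\item[(i)] We have $\I^{-1}\to0$, $\|v_t\|_\infty\to0$, and $\ip{w_t}h=\ip{u_t}h_K\to0$ for every $h\in\HK$.
\item[(ii)] Under $P_\beta$, $\Delta\Rightarrow\cN(0,I)$. This remains true if $P_\beta$ is reweighted by a fixed probability density $\psi(g)$.
\item[(iii)] Under $P_\beta$, $\Lambda(z)-\ell(Zy)e^{t^\top\Delta-|t|^2/2}\to0$ in probability, and $\Lambda(z)$ is uniformly integrable along every sequence $c\to\infty$.
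\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $e_c^\top\I e_c$ stays bounded along a sequence of unit vectors $e_c\to e$. The minimizers in \eqref{eq:normD} are then bounded in $\HK$ and converge to $X_1e$ in $L^2$. This puts $X_1e$ in $\HK$, a contradiction. So $\I^{-1}\to0$, and $u_t+v_t\to0$ uniformly. By \eqref{eq:split}, $u_t$ is bounded in $\HK$ and tends to zero in $L^2$. It therefore tends to zero weakly in $\HK$ and, by compactness, uniformly. Hence so does $v_t$ in the uniform norm.

(ii) Put $\zeta=v_t/f$ and $R=\int\zeta^2\min(1,|\zeta|)\lambda\dd s$. The function $\zeta^2\lambda=\frac c2v_t^2$ is nonrandom, with integral at most $|t|^2/4$. The density of $f(s)$ is bounded uniformly in $s$, so (i) gives $\E R\to0$. The characteristic functional of the Poisson process gives
\[
\E\big[e^{\mathrm i\int2\zeta\dd\tilde N}\mid f\big]=\exp\left(-c\|v_t\|_2^2+O(R)\right).
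\]
If $h_c\to0$ weakly in $\HK$, then for every integrable $\psi$,
\begin{equation}\label{eq:indep}
\E\big[\psi(g)e^{\mathrm i\ip{h_c}g_K}\big]-e^{-\|h_c\|_K^2/2}\,\E\psi(g)\to0 .
\end{equation}
This is a direct calculation for $\psi=e^{\mathrm i\ip hg_K}$, and such functions span a dense subspace of $L^1$. Taking $h_c=u_t$ and using \eqref{eq:split}, we get $\E[\psi(g)e^{\mathrm it^\top\Delta}]\to e^{-|t|^2/2}\E\psi(g)$.

(iii) The sum $\sum_i\zeta(s_i)^2\min(1,|\zeta(s_i)|)$ has mean $\E R$. Thus $\max_i|\zeta(s_i)|$ and $\sum_i|\zeta(s_i)|^3$ tend to zero in probability. Given $f$, the sum of $\zeta(s_i)^2$ over the points with $|\zeta(s_i)|\le1$ has variance at most $R$ and mean within $R$ of $\frac c2\|v_t\|_2^2$. Expanding the logarithm in \eqref{eq:Lambda}, and using $\ip{u_t}{Zy}_K\to0$, gives
\[
\log\Lambda(z)=\log\ell(Zy)+t^\top\Delta-\tfrac12\|u_t\|_K^2-c\|v_t\|_2^2+o_P(1).
\]
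By \eqref{eq:split} this is the stated expansion. By the proof of (ii), $\Delta$ is asymptotically independent of $\ell(Zy)$, so the limit law of $\Lambda(z)$ has mean one. Since $\Lambda(z)$ is nonnegative with mean one, it is uniformly integrable.
\end{proof}

Next we locate the information in space. It may concentrate on a very small set, such as a point where a covariate has a kink. Its location is nonrandom, however, and so the nodal lines miss it.

\begin{lemma}\label{lem:rho}
Every sequence $c\to\infty$ has a subsequence for which there is a finite measure $\rho$ on $\Sigma$ with the following properties.
\begin{enumerate}
\item[(i)] Let $w_1,\dots,w_q$ be the functions $w_t$ for $t$ in the standard basis. For smooth $\phi$ and every event $\cE$ determined by $f$,
\[
\sum_j\|\phi w_j\|_*^2\to\int\phi^2\dd\rho,\qquad \E_\beta\big[1_\cE|\Delta^\phi|^2\big]\to P_\beta(\cE)\int\phi^2\dd\rho .
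\]
\item[(ii)] For almost every $f$ and every $\epsilon>0$, there is a window $D$, made of balls centered in $\Sigma$, on which $f$ has no zero. It can be chosen together with a smooth $\chi:\R^d\to[0,1]$ that vanishes on $\Omega\setminus D$ and satisfies $\int(1-\chi)^2\dd\rho<\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $w_j$ by zero to $\R^d$. Let $L$ be the multiple of $(\omega_0^2-\nabla^2)^{-m/2}$ for which $\ip w{Kw}=\int_{\R^d}(Lw)^2$. The measures
\[
\sum_j\Big((Lw_j)^2+\frac{w_j^2}{2c}\Big)\dd s
\]
have mass $q$. Let $\rho$ be a vague limit along a subsequence.

By Lemma \ref{lem:lan}(i), $w_j\to0$ weakly in $H^{-m}(\R^d)$. The supports lie in $\Omega$, so Rellich's theorem gives $w_j\to0$ in $H^{-m-1}(\R^d)$. For $\phi\in C_c^\infty(\R^d)$, the commutator of $L$ with multiplication by $\phi$ has order $-m-1$. Hence $L(\phi w_j)-\phi Lw_j\to0$ in $L^2(\R^d)$, and
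\[
\sum_j\|\phi w_j\|_*^2\to\int\phi^2\dd\rho,\qquad\sum_j\ip{\phi w_j}{w_j}_*\to\int\phi\dd\rho .
\]
If the support of $\phi$ misses $\Sigma$, then $\phi$ times each covariate lies in $\HK$. In that case $\ip{\phi w_t}{w_t}_*=\ip{w_t}{\phi X_1\I^{-1/2}t}\to0$. So $\rho$ is carried by $\Sigma$, and the restriction to compactly supported $\phi$ is immaterial.

Given $f$, the second term of \eqref{eq:score} has mean zero and nonrandom variance $\|\phi w_t\|_2^2/(2c)$. The first term is $\ip{h_c}g_K$ with $h_c=K(\phi w_t)$, which tends weakly to zero in $\HK$. By \eqref{eq:indep} and the boundedness of its fourth moments, $\E[1_\cE\ip{h_c}g_K^2]-P_\beta(\cE)\|h_c\|_K^2\to0$. This proves (i).

By Fubini's theorem, $\rho\{f=0\}=0$ almost surely. Choose a compact subset of $\Sigma\cap\{f\ne0\}$ whose complement has $\rho$-measure less than $\epsilon$. Cover it by finitely many small open balls centered in it, and let $\chi$ equal one on it and be supported in those balls. This proves (ii).
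\end{proof}

\section{Recovering the Signs}

The score depends on the signs of $f$, so we need to know when $f^2$ determines them. Throughout this section $f$ and $f'$ are two continuous random fields on one probability space, with arbitrary dependence. On the event $\mathcal G=\{f^2=f'^2\}$, write $\sigma(s)=f'(s)/f(s)\in\{\pm1\}$ wherever $f(s)\neq0$.

The first lemma uses the functions $f\pm f'$, as is customary in real phase retrieval \cite{BCE}. It works with second differences in order to include $\nu=1$, a standard choice in the plane, for which the paths are not differentiable.

\begin{lemma}\label{lem:segment}
Let $\nu\ge1$. Suppose that the restrictions of $f$ and $f'$ to a segment $[s,s']\subset\Omega$ have laws that are absolutely continuous relative to that of $g$. Then $\sigma(s)=\sigma(s')$ almost surely on $\mathcal G$.
\end{lemma}
\begin{proof}
Divide the segment into equal steps of length $r$. For a block of four consecutive grid values $h_0,\dots,h_3$ of a function $h$, put
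\[
Y(h)=(h_0-2h_1+h_2,\;h_1-2h_2+h_3).
\]
An affine sequence with two zeros vanishes. So there is an absolute constant $C_0$ such that $\max_i|h_i|\le C_0|Y(h)|$ whenever two of the four values are zero. Call a block \emph{ambiguous for $h$} if this inequality holds.

Suppose that $\mathcal G$ occurs and $\sigma(s)\ne\sigma(s')$. Almost surely $f$ is nonzero at all grid points, and $\sigma$ is constant near each endpoint. For small $r$, the majority value of $\sigma$ on three consecutive grid points must therefore change somewhere. At that place there is a block on which $\sigma$ takes each value twice. Both $(f+f')/2$ and $(f-f')/2$ have two zeros on this block, so
\[
\max_i|f_i|=\max_i|f_i'|\le C_0\max\big(|Y(f)|,|Y(f')|\big).
\]
The block is thus ambiguous for $f$ or for $f'$. By absolute continuity, it suffices to show that $g$ has an ambiguous block with probability tending to zero. There are $O(1/r)$ blocks, so we show that each is ambiguous with probability $o(r)$.

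Let $U=g_1+g_2$ and $V=g_1-g_2$, which are independent, and let $Y=Y(g)$ and $a^2=\E|Y|^2$. On a line, $g$ has spectral density proportional to $(\omega_0^2+\omega^2)^{-\nu-1/2}$. Integrating $\sin^2(r\omega/2)$ and $\sin^4(r\omega/2)$ against it gives
\[
\Var V\asymp r^2,\ \ a^2=o(r^2)\quad(\nu>1),\qquad\quad \Var V\asymp r^2\log(1/r),\ \ a^2=O(r^2)\quad(\nu=1).
\]
In both cases $a=O(r)$, $a=o(\sd V)$ and $\sd U\asymp1$.

Write $Y=\xi U+\xi'V+Y'$ with $Y'$ independent of $(U,V)$. Then $|\xi|\le a/\sd U$ and $|\xi'|\le a/\sd V$ both tend to zero. On an ambiguous block $|U|,|V|\le2C_0|Y|$. For small $r$ this forces $|Y|\le2|Y'|$, and hence $|U|,|V|\le4C_0|Y'|$. By independence, the probability of this event is at most $Ca^2/(\sd U\sd V)=o(r)$.
\end{proof}

Covariates outside $\HK$ destroy the absolute continuity needed in this lemma. However, they determine the sign at exactly the points where they do so.

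\begin{prop}\label{prop:signs}
Let $f$ and $f'$ have the laws of $X\beta+g$ and $Xb+g$. The following hold almost surely on $\mathcal G$.
\begin{enumerate}
\item[(i)] If $f(s)\ne0$, then $s\notin\Sigma(b-\sigma(s)\beta)$.
\item[(ii)] If $\nu\ge1$, then $f'=f$ or $f'=-f$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) If $f(s)\ne0$, then $f'=\sigma(s)f$ on a closed neighborhood of $s$ taken from a countable base. Fix such a set and a sign $\sigma$. If $X(b-\sigma\beta)$ agrees with no element of $\HK$ on the set, then by (F1) the restrictions of $f'$ and $\sigma f$ have singular laws. They are then equal with probability zero.

(ii) Declare $s$ and $s'$ equivalent if $\sigma(s)=\sigma(s')$ almost surely on $\mathcal G$. Each class is closed, since for fixed $s$ the function $\sigma$ is almost surely constant near $s$. By (i), $\Sigma(b-\beta)$ lies in one class, and so does $\Sigma(b+\beta)$. Any other point has a convex neighborhood on which both $X\beta$ and $Xb$ agree with elements of $\HK$. By (F1) and Lemma \ref{lem:segment}, this neighborhood lies in one class. There are therefore countably many classes.

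Sierpi\'nski's theorem \cite{Sier} states that a compact connected metric space has no nontrivial partition into countably many closed sets. So there is only one class, and we conclude by considering a countable dense set of points.
\end{proof}

\begin{corollary}\label{cor:signs}
\begin{enumerate}
\item[(i)] Every $\beta$ is separated if $\nu\ge1$. The same is true for all $\nu$ if some point lies in $\Sigma(b)$ for every $b$ with $b_\theta\ne0$, and in particular if $q=1$.
\item[(ii)] Assume (A) or (B), and let $f'$ be a conditionally independent copy of $f$ given $f^2$ under $P_\beta$. Almost surely, $f'=f$ on $\Sigma$ if $\theta\ne0$, and $f'=\pm f$ on $\Omega$ if $\theta=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) If the laws of $f^2$ under $\beta$ and $b$ are not singular, there is a coupling in which $\mathcal G$ has positive probability. For $\nu\ge1$, Proposition \ref{prop:signs}(ii) and (F1) give $b_\theta=\pm\theta$. In the other case, apply Proposition \ref{prop:signs}(i) at the common point.

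(ii) Under (A) we have $f'=\pm f$, and (F1) excludes $f'=-f$ when $\theta\ne0$. Under (B), Proposition \ref{prop:signs}(i) excludes $\sigma=-1$ on $\Sigma(2\beta)=\Sigma$.
\end{proof}

Separation can fail for rough fields. Take $\Omega=[0,3]$ and $\nu=1/2$, so that $g$ is an Ornstein--Uhlenbeck process. Let $x_1,x_2\notin\HK$ be supported in $[0,1]$ and $[2,3]$ respectively. Let $g'$ be obtained by reflecting $g$ after its first zero to the right of $1$. By the strong Markov property, $g'$ has the same law as $g$. With positive probability that zero occurs before $2$, and then
\[
(\theta_1x_1+\theta_2x_2+g)^2=(\theta_1x_1-\theta_2x_2+g')^2 .
\]
Thus no method can estimate the sign of $\theta_1\theta_2$ consistently.

\section{Recovering the Fixed Effects}

The expansion in Lemma \ref{lem:lan} involves the unobserved field. We now show that $\Delta$ is asymptotically a function of the point pattern, so that the expansion passes to the observed likelihood. The argument uses no rate of convergence for an estimator of $f$, which is why it needs no smoothness beyond what we have assumed.

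\begin{prop}\label{prop:score}
Assume (A) or (B), and let $\eta=0$. There are functions $T$ of $N$, depending on $c$ and $\theta$, such that $T-\Delta\to0$ in $P_\beta$-probability if $\theta\ne0$. If $\theta=0$, the same holds with $\varsigma\Delta$ in place of $\Delta$, where $\varsigma$ is the sign of $f$ at a fixed point.
\end{prop}
\begin{proof}
It suffices to work along a subsequence from Lemma \ref{lem:rho}, and to make the limiting truncated mean square error arbitrarily small. Fix $\epsilon>0$. By Lemma \ref{lem:rho}(ii), almost every $f$ lies in an open convex set
\[
\cE=\{f:\sigma f>\delta\text{ on }D\},
\]
where $\delta>0$, $\sigma$ is a sign pattern, and $D$ has a cutoff $\chi$ as in that lemma. Since $C(\Omega)$ is separable, countably many such sets $\cE_1,\cE_2,\dots$ cover almost every $f$.

Consider one of them. By \eqref{eq:tilt}, the law of $f$ given $N_D$ and $\cE$ has density proportional to $1_\cE\prod_{s_i\in D}f(s_i)^2$ relative to $\Gamma_\beta$. This density is log-concave. For fixed $N_D$,
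\[
t^\top\Delta^\chi=c\ip{\chi v_t}f+\sum_{s_i\in D}\frac{2\chi(s_i)v_t(s_i)}{f(s_i)}-\ip{\chi w_t}{X\beta}.
\]
On $\cE$ this is a Lipschitz function of finitely many linear functionals of $f$. By (F2), we may apply (F3) to their joint law. The derivative with respect to $f$ is the signed measure $\xi=-2\chi v_tf^{-2}\tilde N$, which is centered given $f$. With $T_\cE=\E_\beta[\Delta^\chi\mid N_D,\cE]$, we obtain
\begin{align*}
\E_\beta\big[1_\cE\big(t^\top(\Delta^\chi-T_\cE)\big)^2\big]
&\le\E_\beta\Big[1_\cE\iint r_D(s,s')\,\xi(\mathrm ds)\,\xi(\mathrm ds')\Big]\\
&=\E_\beta\Big[1_\cE\int r_D(s,s)\frac{2c\chi^2v_t^2}{f^2}\dd s\Big]\le\frac{|t|^2}{\delta^2}\sup_{s\in D}r_D(s,s).
\end{align*}
Now $r_D(s,s)=\sup\{u(s)^2:\|u\|_K^2+c\|u\|_D^2\le1\}$. These functions $u$ lie in a compact subset of $C(\Omega)$, and all their limits as $c\to\infty$ vanish on $D$. The bound therefore tends to zero.

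Let $j(f)$ be the first index $j$ with $f\in\cE_j$. Since $\Delta-\Delta^\chi=\Delta^{1-\chi}$, Lemma \ref{lem:rho}(i) gives
\[
\limsup\E_\beta\big[1_{\{j(f)=j\}}|\Delta-T_{\cE_j}|^2\big]\le2\epsilon\,P_\beta(j(f)=j).
\]
Summing over $j$ by dominated convergence,
\begin{equation}\label{eq:oracle}
\limsup\E_\beta\big[\min\big(1,|\Delta-T_{\cE_{j(f)}}|^2\big)\big]\le2\epsilon .
\end{equation}

It remains to estimate the index. Let $\theta\ne0$, and let $f'$ be as in Corollary \ref{cor:signs}(ii). If $f\in\cE_j$, then $f'$ has no zero on any ball of the corresponding window and agrees with $f$ at its center. Hence $f'\in\cE_j$, and by symmetry $j(f')=j(f)$. So $j(f)$ is almost surely a function of $f^2$. By (F4) there is an index $\hat\jmath(N)$ equal to $j(f)$ with probability tending to one, and we take $T=T_{\cE_{\hat\jmath}}$.

If $\theta=0$, then Corollary \ref{cor:signs}(ii) shows that $\varsigma f$ is a function of $f^2$, so we can estimate $j(\varsigma f)$ instead. The score \eqref{eq:score} is now odd in $f$, and the law of $(\varsigma f,N)$ is at most $2P_0$. Hence \eqref{eq:oracle} holds for $\varsigma\Delta$ and $j(\varsigma f)$, with $4\epsilon$ on the right.
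\end{proof}

The next step rules out the modes of the likelihood that come from incorrect signs. It requires only separation.

\begin{prop}\label{prop:far}
Let $\beta$ be separated and let $M_c\to\infty$. Let $\mathcal Q$ be the set of unit lattice cubes containing a point $z$ with $\min_\pm\|b(z)\mp\beta\|_c\ge M_c$. Then
\[
W=\sum_{Q\in\mathcal Q}\sup_QF\to0\quad\text{in $P_\beta$-probability.}
\]
\end{prop}
\begin{proof}
We again work along a subsequence from Lemma \ref{lem:rho}.

\emph{Step 1: choosing a window.} For almost every $f$, take $D$ and $\chi$ from Lemma \ref{lem:rho}(ii) with $\epsilon=1/4$. The set $\{f\ne0\}$ is dense. We can therefore add finitely many small balls to $D$ so that the covariates are linearly independent on $D$ and $f$ still has no zero there. We claim that for large $c$,
\begin{equation}\label{eq:coercive}
|h|_D\ge\kappa\|h\|_c\quad\text{for all }h\in\R^p .
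\end{equation}
Write $h=(\I^{-1/2}t,y)$. For large $c$, Lemma \ref{lem:rho}(i) gives $\|(1-\chi)w_t\|_*\le|t|/2$ for all $t$. With Lemma \ref{lem:lan}(i), this yields
\[
\ip{\chi w_t}{Xh}=\ip{\chi w_t}{w_t}_*+\ip{w_t}{\chi Zy}\ge\tfrac12|t|^2-o(1)|t||y| .
\]
Applying the Cauchy--Schwarz inequality to the decomposition of $Xh$ in \eqref{eq:normD} gives
\[
\ip{\chi w_t}{Xh}\le\|\chi w_t\|_*|h|_D\le\tfrac32|t||h|_D .
\]
Also $|y|\le|h|\le C|h|_D$, since $|\cdot|_D$ is a norm that increases with $c$. Together these prove \eqref{eq:coercive}.

As before, almost every $f$ lies in one of countably many open sets
\[
\cE=\{f:\sigma_0f>2\delta\text{ on }D,\ \|f\|_\infty<1/\delta\}
\]
with $D$ satisfying \eqref{eq:coercive}. It suffices to prove that $W1_\cE\to0$ for each of them. For a nonnegative function $G$ of $b$, write
\[
[G]=\sum_{Q\in\mathcal Q}\Big(\int_QG(b(z))\dd z\Big)^{1/(p+1)},
\]
which is subadditive in $G$. By Lemma \ref{lem:sup}, it is enough to construct, for each $M$, data events $A$ such that $\limsup P_\beta(\cE\setminus A)\le C/M$, with $C$ independent of $M$, and $[b\mapsto P_b(A)]\to0$. We split $P_b(A)$ according to whether $f$ has a zero in $D$ or has a given sign pattern there.

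\emph{Step 2: zeros in the window.} Put $r=c^{-1/(2d)}$ and $\epsilon_0=\alpha/(4d)$. Cover $D$ by $O(\sqrt c)$ sets $B_j$, each the intersection of $D$ with a ball of radius $r$ centered in $D$. Since $D$ is a finite union of convex bodies, $|B_j|\ge\kappa c^{-1/2}$. Let
\[
A_0=\big\{N(B_j)\ge c\delta^2|B_j|\text{ for all }j,\ \ N(\Omega)\le c|\Omega|/\delta^2\big\}.
\]
Poisson tail bounds give $P_\beta(\cE\setminus A_0)\to0$.

Suppose that $|b|\le c^{\epsilon_0}$. Outside an event of probability $C\exp(-\kappa c^{2\epsilon_0})$ we have $\|g\|_{C^\alpha}\le c^{\epsilon_0}$. The oscillation of $f$ on each $B_j$ is then at most $Cc^{-\epsilon_0}$, which is less than $\delta$ for large $c$. If $f$ has a zero in $B_j$, the conditional mean of $N(B_j)$ is at most $c\delta^2|B_j|/2$, and $A_0$ has conditional probability at most $e^{-\kappa\sqrt c}$.

Suppose instead that $|b|>c^{\epsilon_0}$. Outside an event of probability $Ce^{-\kappa|b|^2}$ we have $\|f\|_2\ge\kappa|b|$. The bound on $N(\Omega)$ in $A_0$ then has conditional probability at most $e^{-\kappa c|b|^2}$. Combining the two cases, for large $c$ and all $b$,
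\[
G_0(b):=P_b(A_0,\ f\text{ has a zero in }D)\le C\exp\left(-\kappa c^{2\epsilon_0}-\kappa|b|^2\right).
\]
The eigenvalues of $\I$ lie between $\kappa$ and $Cc$. So the sets $b(Q)$ have bounded diameter and volume at least $\kappa c^{-q/2}$, and $[G_0]\to0$.

\emph{Step 3: sign patterns.} Apply Lemma \ref{lem:test} to the restriction of $\sigma_0$ to each union of components of $D$. Let $A$ be the intersection of the resulting events with $A_0$. Then $\limsup P_\beta(\cE\setminus A)\le C/M$.

Fix a sign pattern $\sigma$ on $D$, and put $D^\pm=\{\sigma=\pm\sigma_0\}$ and $G_\sigma(b)=P_b(A,\ \sigma f>0\text{ on }D)$. Lemma \ref{lem:test} applies directly on $D^+$. It applies on $D^-$ after the substitution $(b,f)\mapsto(-b,-f)$, which leaves $N$ unchanged. The geometric mean of the two bounds is
\[
G_\sigma(b)\le e^{2M-\Phi_c(b)/16},\qquad\Phi_c(b)=|b-\beta|_{D^+}^2+|b+\beta|_{D^-}^2,
\]
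where an empty window contributes zero.

The sets $D^\pm$ are disjoint and compact. Joining their minimizers in \eqref{eq:normD} with a smooth cutoff shows that $|h|_D^2\le C(|h|_{D^+}^2+|h|_{D^-}^2)$. If $b_c$ minimizes the quadratic function $\Phi_c$, then \eqref{eq:coercive} gives
\[
\Phi_c(b)\ge\Phi_c(b_c)+\kappa\|b-b_c\|_c^2 .
\]
The minimum $\Phi_c(b_c)$ increases with $c$. If it diverges, then $[G_\sigma]\to0$.

Otherwise the minimum is bounded by some $C_1$. The sets $\{\Phi_c\le C_1\}$ are nonempty, compact and decreasing, so they have a common point $b^*$. Then $\|b^*-b_c\|_c$ is bounded, and with a constant depending on $M$,
\begin{equation}\label{eq:envelope}
G_\sigma(b)\le C\exp\left(-\kappa\|b-b^*\|_c^2\right).
\end{equation}
If $b^*_\theta=\pm\theta$, then $\|b^*\mp\beta\|_c$ does not depend on $c$. For $Q\in\mathcal Q$, the set $b(Q)$ is then at distance at least $M_c-C$ from $b^*$, so $[G_\sigma]\to0$.

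If $b^*_\theta\ne\pm\theta$, then separation and (F4) give data events $A_\sigma$ with $P_\beta(A_\sigma)\to1$ and $P_{b^*}(A_\sigma)\to0$. We intersect $A$ with $A_\sigma$. The uniform integrability in Lemma \ref{lem:lan}(iii), applied at $b^*$, gives $P_b(A_\sigma)\to0$ for $b=b^*+(\I^{-1/2}t,y)$ with $(t,y)$ fixed. By dominated convergence, the cubes within any fixed distance of $b^*$ contribute $o(1)$ to $[G_\sigma]$. The remaining cubes are controlled by \eqref{eq:envelope}, so again $[G_\sigma]\to0$. Since there are finitely many patterns, the proof is complete.
\end{proof}

We can now prove the main result. The likelihood and the posterior are always computed with the kernel $k$, but the true field need only have a law that is absolutely continuous relative to $\mathcal{GP}(0,k)$. This allows, for example, an omitted covariate belonging to $\HK$.

\begin{theorem}\label{thm:main}
Let $\beta=(\theta,\eta)$ satisfy (A) or (B). Suppose that the data are generated from $f=X\beta+g$, where the law of $g$ is absolutely continuous relative to $\mathcal{GP}(0,k)$. There are random vectors $\Delta\Rightarrow\cN(0,I_q)$ such that, with $\theta^*=\theta+\I^{-1/2}\Delta$, the following hold as $c\to\infty$.
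\begin{enumerate}
\item[(i)] The marginal posterior $\Pi_\theta$ of $\theta$ satisfies
\[
\left\|\Pi_\theta(\cdot\mid N)-\tfrac12\cN(\theta^*,\I^{-1})-\tfrac12\cN(-\theta^*,\I^{-1})\right\|_{\mathrm{TV}}\to0\quad\text{in probability.}
\]
\item[(ii)] Every maximum likelihood estimator satisfies $\min_\pm|\I^{1/2}(\hat\theta\mp\theta)|=O_P(1)$. If $\theta\ne0$, then
\[
\min_\pm|\I^{1/2}(\hat\theta\mp\theta^*)|\to0\quad\text{in probability.}
\]
\item[(iii)] If $\theta\ne0$, the observed experiment is locally asymptotically normal with information $\I$: for every $t$,
\[
\log\frac{p_{(\theta+\I^{-1/2}t,\,\eta)}(N)}{p_{(\theta,\eta)}(N)}=t^\top\Delta-\tfrac12|t|^2+o_P(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By (F1), conditions (A) and (B) do not depend on $\eta$, and the true law of $(f,N)$ has a density relative to $P_{(\theta,0)}$ that is a fixed function of $f$. Such a reweighting preserves convergence in probability, and by Lemma \ref{lem:lan}(ii) it preserves the limit law of $\Delta$. We may therefore work under $P_{(\theta,0)}$, with $F$ and $\Delta$ defined at that point. It is separated, by assumption or by Corollary \ref{cor:signs}.

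Let $T$ be given by Proposition \ref{prop:score}, and put $\varphi(t)=e^{t^\top T-|t|^2/2}$. By \eqref{eq:Lambda},
\[
G(t,y):=F(t,y)-\varphi(t)F(0,y)=\E\big[\Lambda(t,y)-\varphi(t)\ell(Zy)\mid N\big].
\]
Let $\theta\ne0$. On $\{|T|\le M\}$, the integrand is uniformly integrable and tends to zero in probability, by Lemma \ref{lem:lan}(iii). Its mean absolute value on this event is bounded locally uniformly in $(t,y)$. Since $T$ is tight, $\int_Q|G|\to0$ in probability for every cube $Q$. Lemma \ref{lem:sup} and \eqref{eq:interp} improve this to $\sup_Q|G|\to0$. If $\theta=0$, the same argument applies to $G(t,y)+G(-t,y)$, in which the sign $\varsigma$ plays no role.

Let $M_c\to\infty$ so slowly that both the supremum and the integral of these errors over
\[
\mathcal B=\{|t|\le M_c,\ |y|\le M_c\}
\]
still tend to zero in probability. If $\theta\ne0$, require also that $M_c<|\I^{1/2}\theta|$, so that $b(\mathcal B)$ and $-b(\mathcal B)$ are disjoint. If $\theta=0$, these sets coincide. By Proposition \ref{prop:far}, both the supremum and the integral of $F$ over $\{z:b(z)\notin\pm b(\mathcal B)\}$ tend to zero.

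For a fixed positive variable $Y$, we have $P(\E[Y\mid N]\le\epsilon^2)\le P(Y\le\epsilon)+\epsilon$. Hence $F(0,y)=\E[\ell(Zy)\mid N]$ is bounded away from zero in probability for each $y$, and so is $H=\int_{|y|\le M_c}F(0,y)\dd y$. (If $q=p$, the variable $y$ is absent and $H=1$.) Dividing $G(t,\eta)$ by $F(0,\eta)$ proves (iii).

If $\theta\ne0$, then $\int_{|y|\le M_c}F(t,y)\dd y$ differs from $H\varphi(t)$ by $o_P(1)$ in $L^1(|t|\le M_c)$. The function $\varphi$ is proportional to the density of $\cN(T,I)$, and the posterior is invariant under $b\mapsto-b$. This proves (i) with $T$ in place of $\Delta$. If $\theta=0$, then $F(-z)=F(z)$, so the same integral is even in $t$. It is therefore approximated by $H(\varphi(t)+\varphi(-t))/2$, which again gives (i) with $T$ in place of $\Delta$. In both cases Proposition \ref{prop:score} allows us to replace $T$ by $\Delta$.

Finally, the maximum of $F$ is at least $F(0)=1$. With probability tending to one, one of $\pm\hat\beta$ therefore equals $b(\hat t,\hat y)$ for some $(\hat t,\hat y)\in\mathcal B$. Since $M_c$ may grow arbitrarily slowly, this gives the first claim in (ii). For $\theta\neq0$, put $V=\varphi(T)F(0,\hat y)$. Then
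\[
Ve^{-|\hat t-T|^2/2}+o_P(1)=F(\hat t,\hat y)\ge\max\{1,F(T,\hat y)\}=\max\{1,V\}+o_P(1).
\]
This forces $\hat t-T\to0$ in probability.
\end{proof}

For $\theta\ne0$, parts (ii) and (iii) say that $\hat\theta$, with the appropriate sign, is asymptotically equivalent to the central sequence of a locally asymptotically normal experiment. It is therefore regular and efficient in the sense of the convolution theorem \cite[Chapter 8]{vdV}, even in comparison with estimators that know $\eta$. Moreover,
\[
\min_\pm\,(\hat\theta\mp\theta)^\top\I\,(\hat\theta\mp\theta)\Rightarrow\chi^2_q ,
\]
which gives confidence regions whose shape is known before any data are collected. We also obtain an exact description of the effects that can be learned.

\begin{corollary}
Let $\nu\ge1$ or $q=1$, and let $e\in\R^p$. There is an estimator of $|e^\top\beta|$ that is consistent at every $\beta$ if and only if $e^\top b=0$ whenever $Xb\in\HK$.
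\end{corollary}
\begin{proof}
Under the stated condition, $e^\top\beta$ depends only on $\theta$. Every $\beta$ is separated by Corollary \ref{cor:signs}, so $|e^\top\hat\beta|$ is consistent by Proposition \ref{prop:far} and Lemma \ref{lem:lan}(i). Conversely, suppose that $Xb\in\HK$ and $e^\top b\ne0$. By (F1), $P_b$ has a fixed density relative to $P_0$. An estimator that tends to zero under $P_0$ then also tends to zero under $P_b$.
\end{proof}

\section{Discussion}

The distinction between covariates inside and outside $\HK$, which the representer theorem of \cite{LeDuc} does not need, decides which fixed effects can be learned from a single point pattern. For those that can, the exact likelihood behaves asymptotically like that of a Gaussian regression, apart from one global sign. Its precision does not depend on $\beta$, on the realized field, or on the position of the nodal lines.

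The precision does depend on the roughness of the covariate relative to the field. For example, let $d=2$ and let $x$ be the distance to an interior point. After multiplication by a smooth cutoff, its Fourier transform decays like $|\omega|^{-3}$, and \eqref{eq:normD} gives $\I\asymp\int_1^\infty\min(\omega^{2\nu+2},c)\,\omega^{-5}\dd\omega$. The effect cannot be estimated consistently for $\nu<1$. The information is of order $\log c$ for $\nu=1$ and of order $c^{(\nu-1)/(\nu+1)}$ for $\nu>1$.

Several questions remain. Our results concern the exact likelihood and posterior. They do not assert that the penalized estimator of \cite{LeDuc} or the Laplace approximation of \cite{WB} has the same behavior, although they give the benchmark that these methods would have to meet. Exact permanental likelihoods are difficult to evaluate \cite{KM}, and the log-concave problems on windows used in our proof may offer a route to an efficient algorithm.

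We have also treated the covariance as known up to absolute continuity, and joint estimation of its parameters is a natural next step. Finally, $f^2$ determines $\pm f$ when $\nu\ge1$, but not when $d=1$ and $\nu=1/2$. We do not know the exact range of $\nu$ for which it does. By our arguments, the conclusions under (A) extend to every $\nu$ for which Proposition \ref{prop:signs}(ii) holds.

\end{document}
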